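# Near-Optimal Newton Step Sizes for Dextrous Hand Grasping and Determinant Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimal grasping forces minimize $\mathrm{tr}(P)-\log\det(P)$ over linearly constrained positive definite $n\times n$ matrices. We determine, in the worst case and up to logarithmic factors, how many iterations the Newton algorithm needs for this task when its step sizes are chosen as well as possible. For a strictly feasible start $P_0$, let $\delta_0$ be the initial cost gap and let $\kappa=n+\mathrm{tr}(P_0^{-1}P^*)$, where $P^*$ is the optimum. An explicit rule, which uses only the Newton decrement and the iteration number, reaches the region of quadratic convergence in $\min\{\delta_0,\kappa\}$ iterations, up to factors polynomial in $\log\delta_0$ and $\log\kappa$. On a fixed two-finger grasp, no sequence of real step sizes beats the order $\min\{\delta_0,\kappa\}$ in the worst case. For almost every grasp with two soft fingers or four point contacts, there are open sets of normalized loads and starts on which damped Newton steps and exact line search need a number of iterations at least proportional to the size of the load, while the new rule needs a polylogarithmic number.**

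***Index Terms*—Determinant maximization, dextrous hand, iteration complexity, lower bound, Newton algorithm, optimal grasping, step-size selection.**

## I. Introduction

A robotic hand has to recompute its contact forces whenever the load on the grasped object changes. An algorithm for this purpose is dependable in real time only if its iteration count is under control. Local quadratic convergence settles the last few iterations. It leaves open how many come before them.

Buss, Hashimoto, and Moore [1] expressed the friction constraints as positive definiteness of a matrix. Dikin-type and linear matrix inequality algorithms followed in [2] and [3]. Helmke, Hüper, and Moore [4] reduced each finger to a $2\times2$ block and gave an explicit Newton step size with global and locally quadratic convergence. They observed about ten iterations in simulations. They also raised the challenge of still faster algorithms, and of coping with changing loads and infeasible initial forces. Step-size selection is a central concern of this work, so it is natural to ask how much it can achieve.

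The classical guarantee, due to Nesterov and Nemirovskii [5], is that damped Newton steps reach the region of quadratic convergence in $O(\delta_0)$ iterations. Hildebrand [6] found the step size that is optimal for one iteration near the minimum. In grasping, however, the gap $\delta_0$ can be proportional to the load, and hence exponential in the length of the data. The faster methods known to us change the search direction. Path-following schemes vary a barrier parameter and depend logarithmically on such data [5], [7], [8]. The homotopy of Dvurechensky and Nesterov [9] takes about $\sqrt{\delta_0}$ iterations on general self-concordant functions, apart from a logarithmic factor.

Here the Newton direction is kept and only the step size is free. The contributions are as follows.

- An explicit rule reaches quadratic convergence from every strictly feasible start in $O(\min\{\delta_0,M\log^2(2M)\})$ iterations, where $M=\kappa\log^2(3+\delta_0)$. This holds for Hermitian blocks of any size and any number of constraints.
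- If the grasp admits an internal force strictly inside the friction cones, one initial squeeze bounds $\kappa$ independently of the load. The iteration count is then polylogarithmic in the load.
- The order $\min\{\delta_0,\kappa\}$ cannot be improved in the worst case. The lower bound allows step sizes of either sign and any magnitude, chosen with knowledge of the optimum, as long as the iterates remain positive definite.
- The rules of [4] and [5], and exact line search, can need a number of iterations proportional to the load even when $\kappa$ stays bounded.

Several earlier ideas enter. Monteiro, Adler, and Resende [10] showed that very short steps make *primal–dual* affine scaling polynomial for linear programs started near the central path. The balance between cost decrease and growth of a path parameter, used in Section IV, appears in [9]. The linearization of such flows in inverse coordinates is classical; see [11]. Megiddo and Shub [12] studied interior trajectories that cling to the boundary. Muramatsu [13] showed that affine scaling with the standard step sizes can converge to a nonoptimal point of a semidefinite program. Section V develops this jamming effect into a quantitative bound for all step sizes.

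Section II describes the optimization task and Section III the Newton step. The new rule is analyzed in Section IV, and the lower bounds are proved in Section V. Section VI concludes.

## II. Grasping Constraints and Cost Function

### A. Constraints

Following [4], finger $i$ is represented by a $2\times2$ block. With the friction coefficients set to one, the soft finger block is

$$P_i=\begin{bmatrix}c_{i,1}+c_{i,2}&c_{i,3}-\mathrm{i}c_{i,4}\\ c_{i,3}+\mathrm{i}c_{i,4}&c_{i,1}-c_{i,2}\end{bmatrix}.\tag{1}$$

Here $c_{i,1}$ is the normal force, $c_{i,2}$ and $c_{i,3}$ are the tangential forces, and $c_{i,4}$ is the moment about the normal. A point contact has a real block, with $c_{i,4}=0$. Other friction coefficients rescale the entries. The contact holds without slipping when $P_i\succ0$.

More generally, fix a space of $n\times n$ block diagonal matrices, each block being real symmetric or complex Hermitian. The balance of forces reads

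$$\mathcal AP:=(\mathrm{tr}(A_jP))_{j=1}^m=b,\tag{2}$$

where the $A_j$ are linearly independent. For a single object, $m=6$. Write $\mathcal R=\mathrm{span}\{A_j\}$, so that $\ker\mathcal A=\mathcal R^\perp$. A matrix $P\succ0$ satisfying (2) is called *strictly feasible*, and we assume that one exists. The Frobenius norm is denoted $\|\cdot\|$, and arithmetic is exact throughout.

### B. Cost Function

The cost is

$$\Phi(P)=\mathrm{tr}(P)-\log\det(P).\tag{3}$$

It is positive and strictly convex, and has a unique minimizer $P^*$, characterized by $I-P^{*-1}\in\mathcal R$ [4]. A positive definite weighting matrix in the trace term can be removed by a congruence.

Let $\delta(P)=\Phi(P)-\Phi(P^*)$. For strictly feasible $P$, optimality of $P^*$ gives

$$\mathrm{tr}(P-P^*)=\mathrm{tr}(P^{*-1}P)-n>-n.\tag{4}$$

Since $\log\det(P^{-1}P^*)\le\mathrm{tr}(P^{-1}P^*)-n$, it follows that

$$\delta(P)\le\mathrm{tr}(P^{*-1}P)+\mathrm{tr}(P^{-1}P^*).\tag{5}$$

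We measure a start $P_0$ by

$$\delta_0=\delta(P_0),\qquad \kappa=n+\mathrm{tr}(P_0^{-1}P^*).\tag{6}$$

Gripping too hard makes $\delta_0$ large but does not make $\kappa$ large. In particular, $\kappa\le2n$ whenever $P_0\succeq P^*$.

## III. Newton Algorithm and Its Properties

### A. The Newton Direction

Let $S=S(P)$ minimize $\|I-P^{1/2}SP^{1/2}\|$ over $S\in I+\mathcal R$, and put

$$D=P-PSP,\qquad L=I-P^{1/2}SP^{1/2},\qquad\lambda(P)=\|L\|.\tag{7}$$

The normal equations state that $\mathcal AD=0$. As shown in [4], $D$ is the Newton direction and $\lambda$ is the Newton decrement. The algorithm is

$$P_{k+1}=P_k+\alpha_kD_k.\tag{8}$$

We call $\{\lambda\le1/4\}$ the *quadratic region*. The standard estimate $\delta\le-\lambda-\log(1-\lambda)$, valid for $\lambda<1$ (see [5], [9]), shows that $\delta<1$ there.

Convexity gives a second estimate, valid for every $\lambda$:

$$\delta(P)\le\mathrm{tr}\big((P^{-1}-S)(P^*-P)\big)=\mathrm{tr}\big(L(P^{-1/2}P^*P^{-1/2}-I)\big)\le\lambda\big(\mathrm{tr}(P^{-1}P^*)+\sqrt n\big).\tag{9}$$

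### B. The Effect of One Step

*Lemma III.1:* Let $0\le\alpha\le1$ and $\alpha\lambda\le1/4$. Then $P_+=P+\alpha D$ is strictly feasible, and

$$\Phi(P_+)\le\Phi(P)-\alpha\lambda^2/3,\tag{10}$$

$$\lambda(P_+)\le(1-\alpha)\lambda+\lambda^2,\tag{11}$$

$$P_+^{-1}=(1-\alpha)P^{-1}+\alpha S+E,\qquad0\preceq E\preceq\tfrac43\alpha^2\lambda^2P^{-1}.\tag{12}$$

*Proof:* We have $P_+=P^{1/2}(I+\alpha L)P^{1/2}\succ0$. Since $\mathcal AD=0$,

$$\mathrm{tr}(D)=\mathrm{tr}(SD)=\mathrm{tr}(L)-\lambda^2.$$

If $\ell_i$ are the eigenvalues of $L$, the change of cost is therefore

$$-\alpha\lambda^2+\sum_i\big(\alpha\ell_i-\log(1+\alpha\ell_i)\big).$$

Now (10) follows from $u-\log(1+u)\le\frac23u^2$ for $|u|\le1/4$.

The matrix $I-P_+^{1/2}SP_+^{1/2}$ has the same eigenvalues as

$$I-(I+\alpha L)(I-L)=(1-\alpha)L+\alpha L^2.$$

Its norm bounds $\lambda(P_+)$ by the minimizing property of $S(P_+)$. This proves (11).

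Finally,

$$(I+\alpha L)^{-1}=I-\alpha L+\alpha^2L^2(I+\alpha L)^{-1}.$$

Multiplying on both sides by $P^{-1/2}$ gives (12). ■

## IV. Explicit Step-Size Selection for Fast Global Convergence

### A. The Rule and an Invariant

The term $E$ in (12) only ever enlarges $P^{-1}$, so it pushes the iterates toward the boundary. Its relative size is the square of the step length $\alpha\lambda$. This suggests step lengths that are square summable but not summable, as is familiar from stochastic approximation.

Fix numbers $r_k$ with

$$r_0>0,\qquad0\le r_k\le\tfrac14,\qquad\sum_{k\ge0}r_k^2\le\tfrac14,\tag{13}$$

and select

$$\boxed{\ \alpha_k=\max\left\{\frac1{1+4\lambda_k^2},\ \frac{r_k}{1+\lambda_k}\right\}\ }\tag{14}$$

where $\lambda_k=\lambda(P_k)$. Then $\alpha_k\le1$ and $\alpha_k\lambda_k\le1/4$, so Lemma III.1 applies at every step. Our standard choice is

$$r_k=\frac1{2\sqrt{k+4}\,\log(k+4)}.\tag{15}$$

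It satisfies (13), because $\sum r_k^2\le1/(4\log3)$. The resulting step size is continuous in $P_k$. It requires no line search and no knowledge of $\kappa$ or $\delta_0$.

Write $\delta_k=\delta(P_k)$, and define $\sigma_k\in[0,1]$ by

$$\sigma_0=0,\qquad\sigma_{k+1}=\sigma_k+\alpha_k(1-\sigma_k).$$

*Lemma IV.1:* Under (13) and (14), for all $k$,

$$\mathrm{tr}(P_k^{-1}P^*)\le5\kappa,\qquad\sigma_k\delta_k\le5\kappa.\tag{16}$$

*Proof:* With $E_k$ from (12), let

$$G_0=P_0^{-1},\qquad G_{k+1}=(1-\alpha_k)G_k+E_k.$$

Then $G_k\succeq0$. Since $S(P_k)\in I+\mathcal R$, induction on (12) gives

$$P_k^{-1}-\sigma_kI-G_k\in\mathcal R.$$

Take the inner product with $P^*-P_k\in\ker\mathcal A$ and use (4). We obtain

$$\mathrm{tr}(P_k^{-1}P^*)+\sigma_k\mathrm{tr}(P^{*-1}P_k)=(1+\sigma_k)n+\mathrm{tr}(G_k(P^*-P_k))\le h_k,\tag{17}$$

where $h_k:=2n+\mathrm{tr}(G_kP^*)$. In view of (5), both claims follow once $h_k\le5\kappa$.

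By (12) and (17),

$$h_{k+1}\le h_k-\alpha_k(h_k-2n)+\tfrac43\alpha_k^2\lambda_k^2h_k.$$

If the maximum in (14) is attained by the first entry, then $\alpha_k\lambda_k^2\le1/4$, and so

$$h_{k+1}\le\left(1-\tfrac23\alpha_k\right)h_k+\tfrac23\alpha_k\cdot3n\le\max\{h_k,3n\}.$$

Otherwise $\alpha_k\lambda_k\le r_k$, and $h_k\ge2n$ gives $h_{k+1}\le(1+\frac43r_k^2)h_k$. Since $\max\{h_0,3n\}\le3\kappa$, condition (13) yields $h_k\le3e^{1/3}\kappa<5\kappa$. ■

### B. Convergence Result

*Theorem IV.1:* Let $P_0$ be strictly feasible, and run (8) with (13) and (14). Put $R_k=r_1+\dots+r_{k-1}$. Then, for $k\ge1$,

$$\delta_k\le\max\left\{10\kappa,\ \frac{8\sqrt\kappa}{r_0}\,\delta_0\exp\left(-\frac{R_k}{12\sqrt\kappa}\right)\right\}.\tag{18}$$

With the choice (15), the quadratic region is reached within

$$O\big(\min\{\delta_0,\ M\log^2(2M)\}\big),\qquad M=\kappa\log^2(3+\delta_0),\tag{19}$$

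iterations, where the implied constant is absolute. From then on, $\lambda_{k+1}\le2\lambda_k^2$.

*Proof:* Suppose that $\delta_k>10\kappa$. By (10), $\delta_i>10\kappa$ for every $i\le k$. For these $i$, (16) gives $\sigma_i<1/2$, while (9) and (16) give $\delta_i\le6\kappa\lambda_i$. Thus $\lambda_i>1$, and hence

$$\alpha_i\lambda_i\ge r_i/2.\tag{20}$$

Consider $q_i=\sigma_i/\delta_i$. For $1\le i<k$, set

$$x=\frac{\alpha_i\lambda_i^2}{3\delta_i},\qquad y=\frac{\alpha_i}{2\sigma_i}.$$

Then $\delta_{i+1}\le(1-x)\delta_i$ and $\sigma_{i+1}\ge(1+y)\sigma_i$. By (16) and (20),

$$xy=\frac{(\alpha_i\lambda_i)^2}{6\sigma_i\delta_i}\ge\frac{r_i^2}{120\kappa}.$$

Consequently,

$$\frac{q_{i+1}}{q_i}\ge(1+x)(1+y)\ge(1+\sqrt{xy})^2\ge\left(1+\frac{r_i}{11\sqrt\kappa}\right)^2\ge\exp\left(\frac{r_i}{6\sqrt\kappa}\right).$$

For the first step, (10) gives $\alpha_0\lambda_0^2\le3\delta_0$. Together with (20), this shows that $\sigma_1=\alpha_0\ge r_0^2/(12\delta_0)$, and so $q_1\ge r_0^2/(12\delta_0^2)$. Therefore

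$$\delta_k^2=\frac{\sigma_k\delta_k}{q_k}\le\frac{60\kappa\,\delta_0^2}{r_0^2}\exp\left(-\frac{R_k}{6\sqrt\kappa}\right),$$

which proves (18).

For the choice (15), $R_k\ge(k-1)r_{k-1}$, which is of order $\sqrt k/\log k$. Hence $\delta_k\le10\kappa$ after $O(M\log^2(2M))$ iterations. Every step taken outside the quadratic region lowers the cost by at least

$$\frac{\lambda^2}{3(1+4\lambda^2)}\ge\frac1{60}.$$

At most $600\kappa$ such steps remain, and there are at most $60\delta_0$ of them altogether. This proves (19).

If $\lambda_k\le1/4$, then $1-\alpha_k\le4\lambda_k^2$. By (11), $\lambda_{k+1}\le4\lambda_k^3+\lambda_k^2\le2\lambda_k^2$. ■

### C. Changing Loads and Infeasible Initial Forces

Suppose that the grasp has a strictly admissible internal force, as force closure grasps do. After scaling, this is a matrix $U\succeq I$ with $\mathcal AU=0$.

*Corollary IV.1:* Let $B$ be any solution of $\mathcal AB=b$, possibly indefinite, and let $\beta$ be its spectral norm. Then

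$$P_0=B+(1+2\beta)U$$

is strictly feasible, with $\kappa\le4\,\mathrm{tr}(U)$ and $\delta_0\le(1+3\beta)\,\mathrm{tr}(U)$. For a fixed grasp, (14) and (15) therefore reach the quadratic region in $O\big((\log\beta\,\log\log\beta)^2\big)$ iterations as $\beta\to\infty$.

*Proof:* We have $P_0\succeq(1+\beta)I$ and

$$\delta_0\le\Phi(P_0)\le\mathrm{tr}(P_0)\le(1+3\beta)\,\mathrm{tr}(U).$$

By (4), $\mathrm{tr}(P^*)\le(2+3\beta)\,\mathrm{tr}(U)$. Hence $\kappa\le n+\mathrm{tr}(P^*)/(1+\beta)\le4\,\mathrm{tr}(U)$. ■

One may take for $B$ the least-norm solution of (2), or the previous forces with a linear correction for the new load.

### D. The Dikin Algorithm

Replace the load by $\tau b$ and write $P=\tau X$, $\mu=1/\tau$. Minimizing $\Phi$ is then the same as minimizing $\mathrm{tr}(X)-\mu\log\det X$ over the positive definite points of

$$\mathcal K=\{X\succeq0:\mathcal AX=b\}.$$

A large load is thus equivalent to a small barrier weight. The step (8) becomes

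$$X_+=X+t(\mu X-XSX),\qquad t=\alpha\tau,\tag{21}$$

where $S$ minimizes $\|\mu I-X^{1/2}SX^{1/2}\|$ over $I+\mathcal R$. The minimum value is $\mu\lambda$.

For $\mu=0$, the choice $t=r_k/\|X^{1/2}SX^{1/2}\|$ gives Dikin's affine scaling step [14] with radius $r_k$. In contrast to the fixed radii in [13], shrinking radii yield a global rate.

*Corollary IV.2:* Let $v=\min_{\mathcal K}\mathrm{tr}(X)$, and suppose that the trace is not constant on $\mathcal K$. Let $X_0\in\mathcal K$ be positive definite, and let $\bar\kappa$ be the maximum of $n+\mathrm{tr}(X_0^{-1}Y)$ over the minimizers $Y$. The Dikin algorithm with radii satisfying (13) obeys

$$\mathrm{tr}(X_k)-v\le\frac{8\sqrt{\bar\kappa}}{r_0}\,(\mathrm{tr}(X_0)-v)\exp\left(-\frac{R_k}{12\sqrt{\bar\kappa}}\right).$$

*Proof:* Fix $k$, apply (18) to $P_0=\tau X_0$, and let $\tau\to\infty$. The Dikin direction is nonzero at each positive definite point of $\mathcal K$. Hence, inductively, $\lambda_i\to\infty$, $\alpha_i\lambda_i\to r_i$, and $P_i/\tau\to X_i$. It follows that $\delta_i/\tau\to\mathrm{tr}(X_i)-v$. By (4), the matrices $P^*/\tau$ are bounded and accumulate only at minimizers, so $\limsup\kappa\le\bar\kappa$. Dividing (18) by $\tau$ gives the result. ■

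In particular, $k$ steps of radius $1/(2\sqrt k)$ reduce the gap by a factor $\varepsilon\le1/2$ for a suitable $k=O(\bar\kappa\log^2(\bar\kappa/\varepsilon))$.

## V. Limits of Step-Size Selection

In this section there are $N$ blocks, all of size $2\times2$, and we use the scaled form (21).

### A. Jamming Points

Let $Z\in\mathcal K$ have blocks of rank one for $j$ in a nonempty set $J$, and positive definite blocks otherwise. The fingers in $J$ are about to slip. Let $v_j$ be a unit vector in $\ker Z_j$, and define the spaces of block diagonal matrices

$$\begin{aligned}V&=\{H:\ H_i\in\mathbb RZ_i\text{ for }i\in J\},\\ V_j&=\{H:\ H_i\in\mathbb RZ_i\text{ for }i\in J\setminus\{j\},\ \ v_j^HH_jv_j=0\}.\end{aligned}$$

We call $Z$ a *jamming point* if

- **(J1)** $\mathcal A$ is injective on $V$;
- **(J2)** for each $j\in J$, the map $H\mapsto(\mathrm{tr}(H),\mathcal AH)$ takes $V_j$ onto $\mathbb R^{m+1}$.

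Condition (J1) says that the directions of the slipping forces determine all forces. Condition (J2) says that each slipping force can turn along its cone, and that turning changes the total force to first order.

There are positive definite points of $\mathcal K$ arbitrarily close to $Z$. To see this, take the matrix with blocks $v_iv_i^H$ for $i\in J$ and zero otherwise, and subtract an element of $V_j$ with the same image under $\mathcal A$. The result $H$ satisfies $\mathcal AH=0$ and $v_i^HH_iv_i=1$ for $i\in J$. Thus $Z+\varepsilon H\succ0$ for small $\varepsilon>0$.

Moreover, $Z$ does not minimize the trace on $\mathcal K$. If it did, duality would give $S\in I+\mathcal R$ with $SZ=0$. Such an $S$ is orthogonal to $V_j$, contrary to (J2).

For $X$ near $Z$ and $j\in J$, let $a_j>s_j$ be the eigenvalues of $X_j$, and let $\Pi_j(X)$ be the eigenprojector belonging to $a_j$. Put

$$s(X)=\sum_{j\in J}s_j,\qquad\Pi(X)=(\Pi_j(X))_{j\in J}.$$

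The next lemma shows that turning the forces through an angle $w$ uses up a margin of order $w^2$, and that a Newton step restores almost none of it.

*Lemma V.1:* For a jamming point $Z$ there are $\rho,\mu_0>0$ and $K\ge1$ with the following property. Let $0<\mu\le\mu_0$ and $t\in\mathbb R$. Suppose that $X$ and $X_+$ in (21) are positive definite points of $\mathcal K$ within distance $\rho$ of $Z$, and write $s=s(X)$. Then, for some $w\ge0$,

$$\|\Pi(X_+)-\Pi(X)\|\le Kw,\tag{22}$$

$$s(X_+)\le s+K(\mu^2+s^2)-w^2/K,\tag{23}$$

$$s\ge\mu\ \Longrightarrow\ \lambda\ge1\ \text{ and }\ (\alpha\lambda)^2s\le Kw^2.\tag{24}$$

In addition, every $X\in\mathcal K$ within distance $\rho$ of $Z$ satisfies

$$\|X-Z\|\le K\big(s(X)+\|\Pi(X)-\Pi(Z)\|\big).\tag{25}$$

*Proof:* We write $C$ for positive constants that depend only on $\mathcal A$ and $Z$. Near $Z$, the $a_j$ and the eigenvalues of the blocks outside $J$ lie between $1/C$ and $C$. Define $V(X)$ and $V_j(X)$ as above, with $\Pi_i(X)$ in place of $Z_i$. These spaces vary continuously, so (J1) and (J2) hold for them with uniform bounds.

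*1) The multiplier:* By (J1), there is $\hat S\in I+\mathcal R$ orthogonal to $V(X)$, with $\|\hat S\|\le C$. Its blocks outside $J$ vanish. For $j\in J$, its upper left entry in the eigenbasis of $X_j$ vanishes too. The minimizing property of $S$ therefore gives

$$\mu\lambda=\|\mu I-X^{1/2}SX^{1/2}\|\le\|\mu I-X^{1/2}\hat SX^{1/2}\|\le C(\mu+\sqrt s).\tag{26}$$

Hence the projection of $S$ onto $V(X)$ has norm at most $C(\mu+\sqrt s)$.

Put $\nu=1+\|S\|$. By (J2), the projection of $y_0I+\sum_l y_lA_l$ onto $V_j(X)$ has norm at least $\|(y_0,\dots,y_m)\|/C$. Taking $y_0=1$, the projection of $S$ onto $V_j(X)$ has norm at least $\nu/C$.

Write

$$S_j=\begin{bmatrix}e_j&\bar g_j\\ g_j&f_j\end{bmatrix}$$

in the eigenbasis of $X_j$. The two projections differ only by the off-diagonal part of this block. For small $\rho$ and $\mu_0$, we conclude that

$$\nu/C\le|g_j|\le\nu,\qquad|f_j|\le\nu\qquad(j\in J).\tag{27}$$

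*2) The step:* In the same basis,

$$(X_+)_j=\begin{bmatrix}a_j'&\bar o_j\\ o_j&s_j'\end{bmatrix},\qquad o_j=-ta_js_jg_j,\qquad s_j'=s_j+ts_j(\mu-s_jf_j).$$

Since $\|X_+-X\|\le2\rho$, we have $a_j'\le C$ and $a_j'-s_j'\ge1/C$.

Set $w=|t|\nu s$. By (27), $|o_j|\le Cw$ for all $j\in J$, and $|o_j|\ge w/C$ for the index with the largest $s_j$. Also,

$$\sum_{j\in J}|s_j'-s_j|\le w(\mu+s).$$

The leading eigenvector of block $j$ turns through an angle $\varphi_j$ with $\tan2\varphi_j=2|o_j|/(a_j'-s_j')$. This proves (22).

The smallest eigenvalue of $(X_+)_j$ is at most the Schur complement $s_j'-|o_j|^2/a_j'$. Summing over $j$ gives

$$s(X_+)\le s+w(\mu+s)-w^2/C.$$

The arithmetic–geometric mean inequality now gives (23).

*3) The decrement:* Let $s\ge\mu$. The off-diagonal entries of $X^{1/2}SX^{1/2}$, together with (27), give $\mu\lambda\ge\sqrt s/C$. Thus $\lambda\ge1$ for small $\mu_0$. By (26),

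$$|\alpha|\lambda=|t|\mu\lambda\le C|t|\sqrt s\le Cw/\sqrt s.$$

This proves (24).

*4) The position:* Replacing $X_j$ by $a_j\Pi_j(Z)$ for $j\in J$ produces an element of $V$. Since $Z\in V$, the distance from $X-Z$ to $V$ is at most $C(s+\|\Pi(X)-\Pi(Z)\|)$. But $X-Z\in\ker\mathcal A$ and $V\cap\ker\mathcal A=\{0\}$. This proves (25). ■

### B. The Lower Bound

Call a sequence of step sizes *$\gamma$-long* if $|\alpha_k|\lambda_k\ge\gamma$ whenever $\lambda_k\ge1$. The damped step $1/(1+\lambda)$ of [5] is $\frac13$-long. So is the step

$$\frac{1+2\lambda-\sqrt{1+4\lambda}}{2\lambda^2}=\frac2{1+2\lambda+\sqrt{1+4\lambda}}$$

of [4]. The refinements given in [4], and exact line search, take steps at least as large as this one, and are therefore $\frac13$-long as well.

*Theorem V.1:* Let $Z$ be a jamming point for the load $b$. There are $c,\eta_0,\tau_0>0$ such that the following holds for the load $\tau b$ with $\tau\ge\tau_0$, and every strictly feasible start with $\|P_0/\tau-Z\|\le\eta\le\eta_0$.

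**(a)** For every sequence of real step sizes that keeps the iterates (8) positive definite,

$$\delta_k\ge c\tau\qquad\text{for all }k\le c\min\{\tau,1/\eta\}.$$

**(b)** For each $\gamma\in(0,1]$ there is $\eta_\gamma>0$, independent of $\tau$, with the following property. If $\eta\le\eta_\gamma$ and the sequence is also $\gamma$-long, then $\delta_k\ge c\tau$ for all $k\le c\tau$.

*Proof:* Fix a positive definite $Y\in\mathcal K$ with $\mathrm{tr}(Y)<\mathrm{tr}(Z)$. After decreasing $\rho$, every positive definite $X\in\mathcal K$ with $\|X-Z\|\le\rho$ satisfies

$$\delta(\tau X)\ge\tau\,\mathrm{tr}(X-Y)-\log\det X+\log\det Y\ge c\tau$$

for large $\tau$. It is therefore enough to bound from below the first index $k$ at which $X_k=P_k/\tau$ leaves the open ball of radius $\rho$ about $Z$.

Shorten the last step so that $\|X_k-Z\|=\rho$. Positive definiteness is preserved by convexity. Lemma V.1 now applies to all $k$ steps. Denote its numbers by $w_i$, and write $z_i=s(X_i)$. By (22), (25), and the smoothness of $\Pi$,

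$$\rho\le C\Big(\eta+z_k+\sum_{i<k}w_i\Big).\tag{28}$$

Suppose that $z_p\le\varepsilon$ and $\mu\le\varepsilon$. Induction on (23) shows that

$$z_{p+l}+\frac1K\sum_{i=p}^{p+l-1}w_i^2\le\varepsilon+5Kl\varepsilon^2\le2\varepsilon$$

whenever $p+l\le k$ and $l\varepsilon\le1/(5K)$. For such $l$, the Cauchy–Schwarz inequality gives

$$z_{p+l}\le2\varepsilon,\qquad\sum_{i=p}^{p+l-1}w_i\le\sqrt{2Kl\varepsilon}.\tag{29}$$

For (a), take $p=0$ and $\varepsilon=N\eta+\mu$. Either $k\varepsilon>1/(5K)$, or (28) and (29) give $\rho\le C\sqrt{k\varepsilon}$. In both cases $k\varepsilon$ is bounded below by a positive constant, which proves (a).

For (b), let $p$ be the first index with $z_p<\mu$, and put $p=k$ if there is none. Consider a step $i<p$ that has not been shortened. By (24), $w_i^2\ge\gamma^2z_i/K$, and hence

$$z_{i+1}\le z_i\left(1+2Kz_i-\frac{\gamma^2}{K^2}\right).$$

If $N\eta\le\gamma^2/(4K^3)$, induction gives

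$$z_i\le N\eta\left(1-\frac{\gamma^2}{2K^2}\right)^i\qquad(i<p).$$

For every $i<p$, including a shortened last step, (23) gives $w_i^2\le Cz_i$ and $z_{i+1}\le Cz_i$. Thus $z_p\le C\eta$ and

$$\sum_{i<p}w_i\le C\sqrt\eta/\gamma^2.$$

Choose $\eta_\gamma$ so small that these terms, together with $\eta$, contribute less than $\rho/2$ to (28). Then $p<k$. Applying (29) with $\varepsilon=\mu$ shows, as before, that $(k-p)\mu$ is bounded below by a positive constant. ■

### C. Grasps With Jamming Points

*1) Two soft fingers:* Consider a pinch with opposite contact normals along the line joining the contacts, and blocks (1). The six balance equations prescribe the four tangential forces and the differences $c_{1,1}-c_{2,1}$ and $c_{1,4}-c_{2,4}$. Thus $\ker\mathcal A$ consists of the forces $c_1=c_2=(x,0,0,y)$. In particular, it contains $I$.

Let $Z$ be given by

$$c_1=(5,3,0,4),\qquad c_2=(6,3,0,4).\tag{30}$$

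The first block has rank one and the second is positive definite. A multiple of $c_1$ with zero tangential force vanishes, so (J1) holds.

The space $V_1$ has dimension seven and is defined by $5h_{1,1}=3h_{1,2}+4h_{1,4}$. It meets $\ker\mathcal A$ in the line spanned by $h_1=h_2=(4,0,0,5)$, whose trace is $16$. Hence $(\mathrm{tr},\mathcal A)$ is injective on $V_1$, and (J2) holds.

*2) Four point contacts:* Let $e_1,e_2,e_3$ be the coordinate vectors, with indices taken cyclically. Place one finger at the origin, with normal $n_0=(1,1,1)/\sqrt3$. Place three more at the points $e_j$, with normals $n_j=-e_j$. All friction coefficients equal one. Let the force at the origin be strictly inside its cone, and let the force at $e_j$ be $F_j=e_{j+1}-e_j$, which lies on the boundary of its cone.

The moments $e_j\times F_j=e_{j+2}$ are independent. Hence $\mathcal A$ is bijective on $V$, and exactly one $S\in I+\mathcal R$ is orthogonal to $V$. Up to a factor of two, this $S$ acts on the force at $e_j$ by the inner product with

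$$n_j-n_0-(1,1,1)\times e_j.$$

Indeed, this vector is orthogonal to $F_j$. Its component along the remaining tangent direction $e_{j+2}$ of the cone is $1-1/\sqrt3\ne0$. No nontrivial combination of $I,A_1,\dots,A_6$ is therefore orthogonal to $V_j$, which is (J2).

*Corollary V.1:* For the pinch above there is $c>0$ with the following property. For every sufficiently large $Q$, some load and strictly feasible start have $\delta_0\le Q$ and $\kappa\le Q$, and every sequence of real step sizes preserving positive definiteness needs at least $cQ$ iterations to reach the quadratic region.

*Proof:* Take $Z$ from (30), $\tau=Q/34$, and $P_0=\tau Z+I$. Then

$$\delta_0\le\mathrm{tr}(P_0)=22\tau+4\le Q.$$

By (4), $\kappa\le4+\mathrm{tr}(P^*)\le22\tau+12\le Q$. Apply Theorem V.1(a) with $\eta=2/\tau$, and recall that $\delta<1$ in the quadratic region. ■

Given separate bounds on $\delta_0$ and $\kappa$, take $Q$ to be the smaller one. This shows that (19) is optimal in the worst case, up to its logarithmic factors. For integer $\tau$, the example has $O(\log\tau)$ bits of data. No step-size selection therefore makes (8) polynomial from every strictly feasible start.

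*Corollary V.2:* For almost every grasp with two soft fingers, and almost every grasp with four point contacts, there is a nonempty open set of loads $b$ with the following property. For each such $b$ there is a nonempty relatively open set of strictly feasible $X_0$ such that, for the load $\tau b$ and the start $\tau X_0$, as $\tau\to\infty$:

- every $\frac13$-long rule needs $\Omega(\tau)$ iterations to reach the quadratic region;
- the rule (14), (15) needs $O\big((\log\tau\,\log\log\tau)^2\big)$ iterations.

*Proof:* The contact points, contact frames, friction coefficients, and slip directions range over a connected analytic manifold. Conditions (J1) and (J2) state that certain analytic Gram determinants do not vanish. By the two examples, these determinants are not identically zero. Hence almost every grasp has a jamming point $Z$.

Nearby matrices with the same block ranks are jamming points for their own loads. By (J2), $\mathcal A$ is a submersion on the manifold of such matrices, so these loads fill an open set.

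The first assertion now follows from Theorem V.1(b). For fixed $X_0$, we have $\delta_0=O(\tau)$, and (4) shows that $\kappa$ remains bounded. The second assertion follows from Theorem IV.1. ■

## VI. Conclusion

Up to logarithmic factors, the best worst-case iteration count that step-size selection can give the Newton algorithm for the cost (3) is $\min\{\delta_0,\kappa\}$. An explicit rule attains it and retains quadratic convergence. The gain comes from taking shorter steps than a line search would, which preserves the margin against slipping. Once that margin is lost near a jamming point, no step sizes recover quickly. When the grasp has a strictly admissible internal force, one initial squeeze prevents this difficulty for the new rule.

The separations concern large loads, or equivalently small barrier weights, and are consistent with the small iteration counts reported in [4]. The constants have not been optimized, and no advantage is claimed over path-following methods, which alter the direction. Whether the logarithmic factors in (19) can be reduced remains open.

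## References

[1] M. Buss, H. Hashimoto, and J. B. Moore, "Dextrous hand grasping force optimization," *IEEE Trans. Robot. Automat.*, vol. 12, pp. 406–418, 1996.

[2] M. Buss, L. Faybusovich, and J. B. Moore, "Dikin-type algorithms for dextrous grasping force optimization," *Int. J. Robot. Res.*, vol. 17, pp. 831–839, 1998.

[3] L. Han, J. C. Trinkle, and Z. X. Li, "Grasp analysis as linear matrix inequality problems," in *Proc. IEEE Int. Conf. Robotics and Automation*, 1999, pp. 1261–1268.

[4] U. Helmke, K. Hüper, and J. B. Moore, "Quadratically convergent algorithms for optimal dextrous hand grasping," *IEEE Trans. Robot. Automat.*, vol. 18, pp. 138–146, 2002.

[5] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. Philadelphia, PA: SIAM, 1994.

[6] R. Hildebrand, "Optimal step length for the Newton method near the minimum of a self-concordant function," arXiv:2003.08650, 2020.

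[7] L. Vandenberghe, S. Boyd, and S.-P. Wu, "Determinant maximization with linear matrix inequality constraints," *SIAM J. Matrix Anal. Appl.*, vol. 19, pp. 499–533, 1998.

[8] S. P. Boyd and B. Wegbreit, "Fast computation of optimal contact forces," *IEEE Trans. Robot.*, vol. 23, no. 6, 2007.

[9] P. Dvurechensky and Y. Nesterov, "Improved global performance guarantees of second-order methods in convex minimization," arXiv:2408.11022, 2024.

[10] R. D. C. Monteiro, I. Adler, and M. G. C. Resende, "A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension," *Math. Oper. Res.*, vol. 15, pp. 191–214, 1990.

[11] L. Faybusovich, "On a matrix generalization of affine-scaling vector fields," *SIAM J. Matrix Anal. Appl.*, vol. 16, pp. 886–897, 1995.

[12] N. Megiddo and M. Shub, "Boundary behavior of interior point algorithms in linear programming," *Math. Oper. Res.*, vol. 14, pp. 97–146, 1989.

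[13] M. Muramatsu, "Affine scaling algorithm fails for semidefinite programming," *Math. Program.*, vol. 83, pp. 393–406, 1998.

[14] I. I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Math. Dokl.*, vol. 8, pp. 674–675, 1967.
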